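# The Exact Representability of Decentralized Self-Supervised Learning on High-Dimensional Non-IID Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Distributed self-supervised learning is thought to tolerate non-IID data, especially on well-connected networks. Existing theory supports this with lower bounds for one shared encoder. We determine what decentralized gradient descent learns with linear encoders when each client's covariance carries its own high-dimensional random distortion.

For every connected network, encoder width and pattern of label skew, there is a sharp recovery threshold, computed by a convex program with one variable per client. If all features are below it, every stable state of training misses all of them, even after averaging. If some feature is above it, every stable state recovers signal. On vertex-transitive networks we give the representability of optimal local and averaged encoders in closed form.

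Federated learning has the lowest threshold of all networks with standard mixing weights for features that all clients share, but can be worse than a ring for rare features. Neither average connectivity nor the spectral gap determines robustness. For delocalized features on vertex-transitive networks, the advantage of masked modeling over contrastive learning is exactly a reduction of the step size.

## 1 Introduction

Unlabeled data are often spread over devices that cannot pool them. Distributed self-supervised learning (D-SSL) trains an encoder on such data. It combines an objective, usually contrastive learning (CL) or masked image modeling (MIM), with federated learning (FL) or decentralized learning (DecL).

The main obstacle is that client data are non-IID. Wang et al. (2023) and Chen et al. (2026) study this with linear encoders. They measure success by *representability*, the squared length of a feature's projection onto the learned subspace. Chen et al. argue that MIM is more robust than CL, that robustness grows with average connectivity, and that FL is at least as robust as DecL. Their comparisons are between lower bounds that all tend to one. They also concern a single shared encoder, whose objective is the same on every regular graph. This leaves the underlying question open:

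> ***Which features can a given network learn from non-IID data, and how well?***

We keep their losses and their measure of success, and analyze the stable states of the decentralized algorithm itself. In our data model, heterogeneity is strong enough to compete with the signal, and the answer is a phase transition. On a vertex-transitive network with heterogeneity σ, the optimal local encoders represent a shared feature of strength β with representability

$$\Big(1-\frac{\sigma^2}{\beta^2N_{\rm eff}(\beta)}\Big)_+ .$$

Here $N_{\rm eff}$ is an explicit effective number of collaborators, which can stay bounded as the network grows.

Our contributions are the following.

1. We prove a sharp recovery threshold for **all stable states**, on every network, at every width and under any label skew (Theorem 4.3).
2. We compute the representability of minimizers. This covers every network when the features have equal strengths (Theorem 4.4). On symmetric networks it covers unequal strengths and arbitrarily wide encoders (Theorem 4.5).
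3. We compare MIM with CL (Corollary 4.6) and prove that FL is optimal for shared features (Theorem 4.7).
4. We show that lattices of dimension at most four permanently miss weak features, while sparse lattices of dimension five or more match centralized training up to a constant (Corollary 4.8).

## 2 Related Work

**Distributed SSL.** The linear objectives and the representability measure come from Liu et al. (2022), Wang et al. (2023) and Chen et al. (2026). These works give sufficient conditions for a minimizer to contain the features. They give no failure threshold for a network. Their data model differs from ours.

**Distributed Learning.** Decentralized gradient descent is gradient descent on a penalized objective (Yuan et al., 2016). Convergence bounds usually involve the spectral gap (Lian et al., 2017). Vogels et al. (2022) introduced a different effective number of neighbors, for stochastic gradient noise, and Takezawa et al. (2026) obtained rates involving the full spectrum. Versini et al. (2026) expand the bias caused by heterogeneity. These results bound optimization error and do not identify which features a nonconvex model recovers.

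**Spiked Random Matrices.** The transition for a single matrix is classical (Baik et al., 2005; Benaych-Georges and Nadakuditi, 2011). Bandeira et al. (2024) and Kunisky (2026) treat structured matrices through Lehner's (1999) formula. We use the Fock-space model and the completion of squares behind that formula. Lemma A.2 is a variant of the Gaussian comparison argument of Collins and Yamagishi (2026).

Without features, our quadratic form is a Wegner orbital model. On lattices, our threshold equation is the one defining the Larkin mass of an elastic manifold, where dimension four is known to be critical (Fyodorov and Le Doussal, 2019; Ben Arous et al., 2021).

At width one on a symmetric network, our formula is the one that outlier theory predicts. In general, D-SSL is not an eigenvector problem, because each client generates its own matrix-valued normalization. The new work is to control these normalizations, at all stable states and at arbitrary width.

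## 3 Problem Setup

### 3.1 Distributed Training

**Distributed Setting.** There are $N\ge2$ clients. The mixing matrix $P$ is symmetric and nonnegative, has unit row sums, and has a connected graph. Its eigenvalues are $1=\lambda_1>\lambda_2\ge\dots\ge\lambda_N$. Following Chen et al. (2026), FL means the complete network $P_{\rm FL}=\mathbf 1\mathbf 1^\top/N$.

Client $i$ has the encoder $x\mapsto U_i^\top x$, where $U_i\in\mathbb R^{d\times c}$. It runs full-batch decentralized gradient descent with step size $\eta>0$:

$$U_i\leftarrow\sum_jP_{ij}U_j-\eta\nabla f_i(U_i).\tag{1}$$

The global model is the final average $\bar U=\frac1N\sum_iU_i$.

**Objective of Distributed Optimization.** Put $\Lambda=(I-P)/\eta$. Then (1) is gradient descent on

$$F(U)=\sum_if_i(U_i)+\tfrac12\sum_{i,j}\Lambda_{ij}\langle U_i,U_j\rangle .$$

A *stable state* is a point with $\nabla F=0$ and $\nabla^2F\succeq0$. A *minimizer* is a global minimizer of $F$.

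### 3.2 A High-Dimensional Non-IID Setting

**Non-IID Client Data.** The features are orthonormal vectors $v_1,\dots,v_K\in\mathbb R^d$. The data of client $i$ have second moment

$$\Sigma_i=b_iI+\sigma_iZ_i+\sum_{k=1}^K\beta_{ik}v_kv_k^\top .\tag{2}$$

The $Z_i$ are independent GOE matrices with off-diagonal variance $1/d$. They model feature skew, such as differences between sensors or backgrounds. The arbitrary strengths $\beta_{ik}\ge0$ model label skew, and we write $B_k=\operatorname{diag}(\beta_{1k},\dots,\beta_{Nk})$. If $b_i>2\sigma_i$, then $\Sigma_i\succ0$ with high probability.

When $\sigma_i=\sigma$ and $\beta_{ik}=\beta$, an isolated client recovers a feature if $\beta>\sigma$. Centralized training recovers it if $\beta>\sigma/\sqrt N$.

**CL and MIM Formulations.** We use the CL loss with Gaussian augmentations and the alignment-style MIM loss of Chen et al. (2026). Up to a common factor of two, both equal

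$$f_i(U_i)=\tfrac14\|U_i^\top U_i\|_F^2-\tfrac12\operatorname{tr}(U_i^\top X_iU_i).$$

For CL, $X_i=\Sigma_i$. For MIM with mask ratio $p\in(0,1)$, $X_i=p(1-p)(\Sigma_i-\operatorname{diag}\Sigma_i)$. The diagonal vanishes because no coordinate lies in both views. We state the theorems for $X_i$ of the form (2), and deduce the MIM case in Section 4.2.

Stable states are where training ends, by the following standard argument.

**Proposition 3.1.** *Suppose $P_{ii}\ge3/4$, $\|X_i\|\le R^2$ and $8\eta R^2<1$. From almost every initialization with $\max_i\|U_i\|<R$, iteration (1) converges to a stable state.*

Replacing $(P,\eta)$ by $((3I+P)/4,\eta/4)$ leaves $F$ unchanged, so the first condition does not restrict the network.

## 4 Theoretical Insights

We let $d\to\infty$ with all other parameters fixed. Limits hold in probability, uniformly over the stable states or minimizers in question. All proofs are in Appendix A.

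### 4.1 Analysis of the Learned Representations

**Definition 4.1 (Representability).** For $W\in\mathbb R^{d\times c}$, let $r_k(W)$ be the squared norm of the projection of $v_k$ onto the column space of $W$.

**Definition 4.2 (Network program).** For $\omega\in\mathbb R^N$ with $\operatorname{diag}\omega+\Lambda\succ0$, put

$$G(\omega)=(\operatorname{diag}\omega+\Lambda)^{-1},\qquad m_i(\omega)=b_i+\omega_i+\sigma_i^2G_{ii}(\omega).$$

Given a diagonal matrix $B\succeq0$, consider the convex program

$$\text{minimize}\quad\tfrac12\sum_i m_i(\omega)_+^2\qquad\text{subject to}\quad\operatorname{diag}\omega+\Lambda\succeq B.\tag{3}$$

It has a unique solution. Write $G^B,m^B$ for the values there, and $G^\circ,m^\circ$ when $B=0$. Define

$$\Gamma(B)=\lambda_{\max}(B^{1/2}G^\circ B^{1/2}),\qquad\beta_c=1/\lambda_{\max}(G^\circ).$$

A feature held by all clients with strength β has $\Gamma(\beta I)=\beta/\beta_c$.

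**Theorem 4.3 (Sharp recovery threshold).** *Consider any network, any width $c$ and any strengths $\beta_{ik}$.*

1. *If $\Gamma(B_k)\le1$ for all $k$, every stable state has $r_k(U_i)\to0$ and $r_k(\bar U)\to0$ for all $i,k$.*
2. *If $\Gamma(B_k)>1$ for some $k$, there is $\varepsilon>0$ such that, with probability tending to one, every stable state has $\max_{i,l}r_l(U_i)\ge\varepsilon$.*
3. *If $\Gamma(B_k)>1$ and $c$ exceeds a constant independent of $d$, the same holds for feature $k$ itself: $\max_ir_k(U_i)\ge\varepsilon$.*

A group of nearby clients can lower its loss by jointly fitting its own distortions. The matrix $G^\circ$ describes the best such fit, and $\Gamma(B_k)>1$ says that feature $k$ makes this fit unstable. Below the threshold, the encoders fill their whole width with distortions, and a larger width does not help.

The constrained program gives the amount that is learned.

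**Theorem 4.4 (Representability on any network).** *Suppose $B_1=\dots=B_K=B$ and $c\le K$. Let $G=G^B$ and $m=m^B$, and define $s_i\ge0$ by $s_i^2=m_i-\sum_jG_{ij}^2\sigma_j^2m_j$. For nonzero $\alpha\in\mathbb R^N$, put $U_\alpha=\sum_i\alpha_iU_i$. Every minimizer satisfies*

$$\frac1c\sum_{k=1}^Kr_k(U_\alpha)\to\frac{(\alpha^\top s)^2}{(\alpha^\top s)^2+\sum_j\sigma_j^2m_j(G\alpha)_j^2}.\tag{4}$$

*If $c=K$, each $r_k(U_\alpha)$ has this limit. If $K>Nc$, then (4) holds for every stable state.*

Taking α to be a coordinate vector gives the local value $s_i^2/m_i$. Taking $\alpha=\mathbf 1/N$ gives the global value.

Call the network *symmetric* if every power of $P$ has constant diagonal, $b_i=b$ and $\sigma_i=\sigma$. Vertex-transitive networks with statistically identical clients are examples. Define

$$\frac1{N_{\rm eff}(\beta)}=\frac1N\sum_{j=1}^N\Big(\frac{\eta\beta}{\eta\beta+1-\lambda_j}\Big)^2 .$$

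**Theorem 4.5 (Representability on symmetric networks).** *On a symmetric network, $\beta_c$ is the unique positive solution of $\beta^2N_{\rm eff}(\beta)=\sigma^2$. Let $B_k=\beta_kI$ with $\beta_k>0$, and let $c$ be at least the number of features with $\beta_k>\beta_c$. Every minimizer satisfies, for all $i$ and $k$,*

$$r_k(U_i)\to\rho_k:=\Big(1-\frac{\sigma^2}{\beta_k^2N_{\rm eff}(\beta_k)}\Big)_+,\qquad r_k(\bar U)\to\frac{\rho_k}{\rho_k+\sigma^2/(N\beta_k^2)} .$$

The difficulty here is that different clients could store one feature in different embedding directions. A Poincaré inequality (Lemma A.8) shows that this never lowers the loss.

### 4.2 The Advantage of MIM over CL Is a Change of Step Size

**Corollary 4.6.** *Suppose the data satisfy (2).*

1. *If $\max_k\|v_k\|_\infty\to0$ and the network is symmetric, MIM with step size η has the same threshold and the same limits in Theorem 4.5 as CL with step size $p(1-p)\eta$.*
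2. *If the $v_k$ are coordinate vectors, every stable state of MIM has $r_k(U_i)\to0$ and $r_k(\bar U)\to0$, on every network and at every feature strength.*

On a symmetric network, $\beta_c$ increases strictly with η. For delocalized features, MIM therefore beats CL at equal step size, as Chen et al. predict. Rescaling the step size removes the advantage, and for coordinate features the order is reversed.

### 4.3 Impact of the Network on Non-IID Robustness

**Theorem 4.7 (FL is optimal for shared features).** *Fix $N$, η, $b_i=b$ and $\sigma_i=\sigma$. Every network with $P_{ii}\ge1/N$ for all $i$ satisfies*

$$\beta_c(P)\ge\beta_c(P_{\rm FL})>\sigma/\sqrt N .$$

*If $\eta\sigma<1$, then $\beta_c(P_{\rm FL})\le\sigma/\sqrt{N(1-\eta^2\sigma^2)}$.*

The network need not be symmetric. The diagonal condition holds for Metropolis weights on any graph.

The next result describes how far a network can fall behind FL. The limit $N\to\infty$ is taken after $d\to\infty$.

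**Corollary 4.8 (Connectivity).** *Consider symmetric networks that average uniformly over closed neighborhoods of size $|A|$.*

1. *If $\eta\sigma<1/2$, then $\beta_c\le2\sigma/\sqrt{|A|(1-4\eta^2\sigma^2)}$.*
2. *On the ν-dimensional torus with $\nu\le4$, $\beta_c\to\beta_\infty>0$ as $N\to\infty$. As $\eta\sigma\to0$,*
$$\beta_\infty\asymp\sigma(\eta\sigma)^{\nu/(4-\nu)}\quad(\nu\le3),\qquad\beta_\infty=\sigma e^{-\Theta((\eta\sigma)^{-2})}\quad(\nu=4).$$
*The limit is also positive on a ring with any fixed number of nearest neighbors.*
3. *On the torus with $\nu\ge5$, $\beta_c\le\sqrt2\,\sigma/\sqrt N$ whenever ησ is below a constant depending only on ν.*

High connectivity is thus sufficient for robustness, but it does not rank networks. For small ησ and large $N$, a five-dimensional torus with ten neighbors beats a ring with a thousand.

The spectral gap does not rank them either. Two cliques joined by a perfect matching have gap of order $1/N$ and threshold $O(\sigma/\sqrt N)$. The three-dimensional torus has a larger gap, of order $N^{-2/3}$, yet its threshold stays bounded away from zero.

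On large tori with $\nu\le4$, the global model in Theorem 4.5 undergoes an all-or-nothing transition. Its representability tends to one for $\beta_k>\beta_\infty$ and is zero for $\beta_k<\beta_\infty$.

**Corollary 4.9 (Rare features).** *Let $K=1$, and let only one client hold the feature. As $N\to\infty$ on symmetric networks, the critical strength is at least $(1-o(1))/\eta$ for FL. On the ring it is $O(\sigma(\eta\sigma)^{-1/3})$ for small ησ, which is much smaller.*

## 5 An Illustrative Case Study: How Much Alignment Is Enough

Chen et al. (2026) improve robustness by adding an alignment regularizer. Consider the simpler regularizer $\frac\gamma4\sum_{i,j}P_{ij}\|U_i-U_j\|_F^2$ with $\gamma\ge0$. It replaces $1/\eta$ in $F$ by $1/\tilde\eta=1/\eta+\gamma$. Our threshold determines the required strength up to a universal constant.

**Corollary 5.1.** *On a symmetric network, let $\mathcal I=\frac1N\sum_{j\ge2}(1-\lambda_j)^{-2}$ and $0<\varepsilon\le1/4$. Then*

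$$\tilde\eta^2\sigma^2\mathcal I\le\varepsilon/2\ \Longrightarrow\ \beta_c^2\le(1+\varepsilon)\sigma^2/N\ \Longrightarrow\ \tilde\eta^2\sigma^2\mathcal I\le4\varepsilon .$$

## 6 Conclusion

Under high-dimensional heterogeneity, decentralized SSL has a sharp recovery threshold on every network. The threshold confirms that FL is best for shared features and identifies the role of the topology. It also separates the effect of masking from that of the step size.

The analysis assumes linear encoders, Gaussian distortions and one gradient step per communication. The threshold holds for all stable states. Above it, the exact values are proved for minimizers, and for all stable states only when $K>Nc$ in Theorem 4.4. We have not determined whether wide encoders have suboptimal stable states.

## A Appendix: Full Proofs

### A.1 Formal Assumptions and Preliminaries

The quantities $N,K,c,P,\eta$, $b_i\ge0$, $\sigma_i>0$ and $\beta_{ik}\ge0$ are fixed, and the $v_k$ are deterministic. Each $X_i$ equals the right side of (2), up to a symmetric error whose operator norm tends to zero in probability. We write $\circ$ for the entrywise product and $\mathbf e_i$ for the standard basis of $\mathbb R^N$.

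We use three published facts.

**(F1)** Let two continuous Gaussian processes on a compact set have the same mean function. If the increments of the first have no larger variance than those of the second, its expected supremum is no larger (Sudakov–Fernique; see Chatterjee, 2005).

**(F2)** Let $\mathcal W$ be the set of finite words in the letters $1,\dots,N$, including the empty word ∅. On $\ell^2(\mathcal W)$, put $\ell_i|w\rangle=|iw\rangle$ and $S_i=\ell_i+\ell_i^*$. For every noncommutative polynomial $q$, $\frac1d\operatorname{tr}q(Z)\to\langle\emptyset|q(S)|\emptyset\rangle$ in probability. Also $\|Z_i\|\to2$ (Anderson et al., 2010, Chapters 2 and 5).

**(F3)** Suppose gradient descent on an analytic function $F$ maps a bounded open convex set into itself, and $\eta\sup\|\nabla^2F\|<1$ there. Then it converges to a stationary point (Absil et al., 2005). For almost every start, the limit has $\nabla^2F\succeq0$ (Panageas and Piliouras, 2017).

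Let $H=\operatorname{diag}(X_1,\dots,X_N)-\Lambda\otimes I_d$ and $C_i=U_i^\top U_i$. Then $F=\frac14\sum_i\|C_i\|_F^2-\frac12\langle U,HU\rangle$. At a stationary point,

$$(HU)_i=U_iC_i,\qquad\langle U,HU\rangle=\sum_i\|C_i\|_F^2=-4F(U).\tag{5}$$

The Hessian in direction Δ is

$$\sum_i\operatorname{tr}(\Delta_iC_i\Delta_i^\top)-\langle\Delta,H\Delta\rangle+\tfrac12\sum_i\|U_i^\top\Delta_i+\Delta_i^\top U_i\|_F^2 .\tag{6}$$

Stationary points are bounded. Choose $i$ and a unit vector $a$ maximizing $\|U_ia\|$, with maximum $R$. Then $\sum_j\Lambda_{ij}\langle U_ia,U_ja\rangle\ge0$, so (5) gives $R^4\le\|X_i\|R^2$. Hence $\max_i\|U_i\|^2\le\kappa+o(1)$, where $\kappa=\max_{i,k}(b_i+2\sigma_i+\beta_{ik})$.

**Proof of Proposition 3.1.** The map $t\mapsto P_{ii}t-\eta t^3$ increases on $[0,R]$. If all $\|U_j\|<R$, the updated $U_i$ therefore has norm less than

$$(P_{ii}R-\eta R^3)+(1-P_{ii})R+\eta R^3=R .$$

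On this invariant set, $\|\nabla^2f_i\|\le4R^2$. Also $0\preceq I-P\preceq I/2$. Thus $\eta\|\nabla^2F\|\le\frac12+4\eta R^2<1$, and (F3) applies. ∎

### A.2 The Network Program

**Lemma A.1.** *Program (3) has a unique solution. There, $G$ and $m$ have positive entries, and with $M_{ij}=G_{ij}^2\sigma_j^2$,*

$$m=s\circ s+Mm,\qquad(G^{-1}-B)s=0.\tag{7}$$

*If $\Gamma(B)\le1$, then $s=0$ and the solution is the one for $B=0$. If $\Gamma(B)>1$, then $s$ has positive entries and $\|m^B\|>\|m^\circ\|$.*

*Proof.* Matrix inversion is convex, so the objective Φ is convex and continuously differentiable. On its domain, $\omega_i>-\Lambda_{ii}$. It tends to infinity as $\|\omega\|\to\infty$, and also as $G^{-1}$ approaches a singular matrix. So a solution exists.

We have $\nabla\Phi=m_+-Mm_+$, and large ω is strictly feasible. The optimality conditions give $\nabla\Phi=\operatorname{diag}T$ for some $T\succeq0$ with $(G^{-1}-B)T=0$.

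The off-diagonal part of Λ is nonpositive and irreducible. By Perron–Frobenius, $G$ has positive entries, and $\ker(G^{-1}-B)$ is trivial or spanned by a positive vector. Thus $T=ss^\top$ with $s$ zero or positive.

Since $\sum_im_i\ge\sum_i\omega_i=\mathbf 1^\top G^{-1}\mathbf 1>0$, we have $m_+\ne0$. Then $m_+\ge Mm_+$ shows that $m$ is positive, proving (7). The function $\omega\mapsto\operatorname{tr}(DG(\omega))$ has positive definite Hessian for every $D\succ0$. Hence $\nabla^2\Phi\succ0$ at a solution, which gives uniqueness.

For $B=0$ the constraint is vacuous. This unconstrained solution is feasible for $B$ exactly when $\Gamma(B)\le1$. Otherwise the constrained solution has a larger value and a nonzero gradient. ∎

### A.3 Upper and Lower Bounds for the Quadratic Form

For $u=(u_1,\dots,u_N)\in(\mathbb R^d)^N$, define

$$Q_{ij}=\langle u_i,u_j\rangle,\qquad\pi(u)_i=\|u_i\|^2,\qquad t_k=(\langle v_k,u_i\rangle)_{i\le N},\qquad T=\sum_{k\le K}t_kt_k^\top .$$

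**Lemma A.2.** *For each fixed $N\times N$ matrix $A\succ0$, uniformly over bounded $u$,*

$$\sum_i\sigma_i\langle u_i,Z_iu_i\rangle\le\sum_i\sigma_i^2A_{ii}\|u_i\|^2+\langle A^{-1},Q-T\rangle+o(1).\tag{8}$$

*In particular, taking $A=G=G(\omega)$,*

$$\langle u,Hu\rangle\le\langle m(\omega),\pi(u)\rangle-\sum_{k\le K}t_k^\top(G^{-1}-B_k)t_k+o(1).\tag{9}$$

*Proof.* Let $g_i\sim\mathcal N(0,I_d/d)$ be independent. Compare the left side of (8) with $2\sum_i\sigma_i\|u_i\|\langle g_i,u_i\rangle$. The increment condition in (F1) follows from

$$2\big\|\,\|x\|x-\|y\|y\,\big\|^2-\|xx^\top-yy^\top\|_F^2=(\|x\|^2-\|y\|^2)^2+2(\|x\|\|y\|-\langle x,y\rangle)^2\ge0 .$$

For $z\in\mathbb R^N$ we have $2tz_i\le t^2A_{ii}+z^\top A^{-1}z$. Apply this with $t=\sigma_i\|u_i\|$ and $z_j=\langle g_i,u_j\rangle$. The comparison process is then at most

$$\sum_i\sigma_i^2A_{ii}\|u_i\|^2+\Big\langle u,\Big(A^{-1}\otimes\sum_ig_ig_i^\top\Big)u\Big\rangle .$$

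The Gram matrix of $g_1,\dots,g_N,v_1,\dots,v_K$ tends to $I$ in $L^1$. Hence $\sum_ig_ig_i^\top\preceq I-\sum_kv_kv_k^\top+\varepsilon_dI$, with $\mathbb E|\varepsilon_d|\to0$.

Subtract the deterministic terms on the right of (8) from both processes. By (F1), the supremum of the first over the unit ball has expectation $o(1)$. That supremum is nonnegative, so Markov's inequality and homogeneity give (8). Adding the remaining terms of $H$ gives (9). ∎

For the lower bound, extend the features to deterministic orthonormal vectors $v_1,\dots,v_{K+Nc^2+1}$, and put $B_k=0$ for $k>K$. For $v\in\mathbb R^d$, define $v[\emptyset]=v$ and

$$v[iw]=\begin{cases}Z_iv[w]-v[w']&\text{if }w=iw',\\ Z_iv[w]&\text{otherwise.}\end{cases}$$

Let $\mathcal H=\ell^2(\mathcal W;\mathbb R^N)$. For $y\in\mathcal H$, put $\pi(y)_i=\sum_wy_{w,i}^2$. Define a bounded symmetric operator $\mathsf H_B$ by

$$\langle y,\mathsf H_By\rangle=\sum_wy_w^\top(\operatorname{diag}b-\Lambda)y_w+y_\emptyset^\top By_\emptyset+2\sum_{i,w}\sigma_iy_{w,i}y_{iw,i}.$$

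For finitely supported $y$, define $\iota_v(y)\in(\mathbb R^d)^N$ by $\iota_v(y)_i=\sum_wy_{w,i}v[w]$. This is linear in $v$.

**Lemma A.3.** *Every fixed finite collection of the vectors $v_k[w]$ is asymptotically orthonormal. For finitely supported $y$, $\|H\iota_{v_k}(y)-\iota_{v_k}(\mathsf H_{B_k}y)\|\to0$.*

*Proof.* We have $v[w]=q_w(Z)v$ for a polynomial satisfying $q_w(S)|\emptyset\rangle=|w\rangle$. The joint law of the $Z_i$ is orthogonally invariant, and their norms are bounded in probability. So for every polynomial $q$,

$$\langle v_k,q(Z)v_l\rangle=\langle v_k,v_l\rangle\tfrac1d\operatorname{tr}q(Z)+o(1).$$

Now (F2) gives orthonormality. The second claim follows from the recursion for $v[w]$, since the feature term of $H$ asymptotically acts only on the empty word. ∎

Expanding the squares verifies the following identity, for $G=G(\omega)$ and $m=m(\omega)$:

$$\langle m,\pi(y)\rangle-\langle y,\mathsf H_By\rangle=y_\emptyset^\top(G^{-1}-B)y_\emptyset+\sum_{i,w}\big\|G^{-1/2}(y_{iw}-\sigma_iy_{w,i}G\mathbf e_i)\big\|^2 .\tag{10}$$

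The squares vanish for arrays satisfying

$$x_{iw}=\sigma_ix_{w,i}G\mathbf e_i .\tag{11}$$

For such arrays, induction gives $\sum_{|w|=L}x_w\circ x_w=M^L(x_\emptyset\circ x_\emptyset)$.

**Lemma A.4.** *For every $B$, there is a sequence of finitely supported $y$ along which $\pi(y)\to m^B$ and $\langle y,\mathsf H_By\rangle\to\|m^B\|^2$.*

*Proof.* By density it suffices to find $y\in\mathcal H$. Use the solution of (3).

If $s$ is positive, (7) gives $Mm\le(1-\varepsilon)m$ for some $\varepsilon>0$. Hence $\sum_LM^L(s\circ s)=m$. The array (11) with $x_\emptyset=s$ has $\pi(x)=m$ and makes (10) vanish.

If $s=0$, start (11) from $x_{\emptyset,i}=\sqrt{m_i}$, and put $y_w=\sqrt{1-t^2}\,t^{|w|}x_w$ for $0<t<1$. Since $Mm=m$, we have $\pi(y)=m$. The right side of (10) equals

$$(1-t^2)x_\emptyset^\top(G^{-1}-B)x_\emptyset+(1-t)^2\sum_i\sigma_i^2G_{ii}m_i,$$

which tends to zero as $t\uparrow1$. ∎

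### A.4 Proofs of Theorems 4.3 and 4.4

**Reduction to deterministic sequences.** Only countably many limits in probability have been used, since (8) for a countable dense set of $A$ implies it for all $A$. Suppose a claim of Theorems 4.3–4.5 fails. A diagonal choice then gives dimensions and realizations along which all these limits hold, together with states violating the claim. For parts 2 and 3 of Theorem 4.3, this means that the stated maximum tends to zero.

Pass to a subsequence along which all $U_i^\top U_j$ and all $v_k[w]^\top U_i$ converge. From now on, $C_i$ denotes the limit of $U_i^\top U_i$, and

$$\bar m_i=\tfrac1c\operatorname{tr}C_i,\qquad Y^k_{w,i}=\lim v_k[w]^\top U_i\in\mathbb R^{1\times c}.$$

By Bessel's inequality, each column of $Y^k$ lies in $\mathcal H$. Operators act column by column. Equation (5) and Lemma A.3 give

$$(\mathsf H_{B_k}Y^k)_{w,i}=Y^k_{w,i}C_i .\tag{12}$$

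**Lemma A.5.** *If (9) is an equality in the limit for $u=Ua$, then in the limit $Q=T+G\operatorname{diag}(\sigma_i^2Q_{ii})G$.*

*Proof.* The limiting right side of (8), as a function of $A\succ0$, attains its minimum at $A=G$. Its derivative there is $\operatorname{diag}(\sigma_i^2Q_{ii})-G^{-1}(Q-T)G^{-1}$, which must vanish. ∎

**Lemma A.6.** *Along stable states, $\langle\bar m,m^B\rangle\ge\|m^B\|^2$ in each of these cases:*

- *(a) $B=0$;*
- *(b) $B_1=\dots=B_K=B$ and $K>Nc$;*
- *(c) $B=B_k$ and $Y^k_\emptyset=0$.*

*Proof.* For $Y\in\mathcal H^c$, put

$$q_B(Y)=\sum_{w,i}Y_{w,i}C_iY_{w,i}^\top-\langle Y,\mathsf H_BY\rangle .$$

It suffices to show that $q_B(ya^\top)\ge0$ for finitely supported $y$ and $a\in\mathbb R^c$. Averaging over an orthonormal basis of vectors $a$ then gives $\langle\bar m,\pi(y)\rangle\ge\langle y,\mathsf H_By\rangle$, and Lemma A.4 finishes the proof.

(a) Fix a finitely supported $Y$. The conditions $U_i^\top\iota_v(Y)_i=0$ are $Nc^2$ linear equations in $v$. So they have a unit solution in the span of the $v_k$ with $k>K$. By linearity, Lemma A.3 holds uniformly over unit vectors in that span. Substituting $\Delta=\iota_v(Y)$ in (6) gives $q_0(Y)\ge0$. Thus $q_0\ge0$ on all of $\mathcal H^c$.

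(b) For $Y=ya^\top$ there are only $Nc$ equations, so we can take $v$ in the span of $v_1,\dots,v_K$. The same argument applies.

(c) We first show that $q_0(Y)=0$ forces $Y=0$. Fix a letter $j$. Define $Y'_{wj}=Y_w$, and let $Y'$ vanish on all other words. Then $q_0(Y')=q_0(Y)=0$. Since $q_0\ge0$, the array $Y'$ lies in the kernel of the associated operator. Its equation at the empty word gives $\sigma_jY_{\emptyset,j}=0$. As $j$ was arbitrary, $Y_\emptyset=0$.

Consequently $q_0(Y)$ is the sum over $j$ of $q_0((Y_{wj})_w)$, and every term vanishes. Induction on word length gives $Y=0$.

Now $Y^k_\emptyset=0$ and (12) give $q_0(Y^k)=0$, so $Y^k=0$. Therefore $\Delta=\iota_{v_k}(y)a^\top$ satisfies $U_i^\top\Delta_i\to0$, and (6) yields $q_{B_k}(ya^\top)\ge0$. ∎

**Lemma A.7.** *Let $G,m,s$ come from (3). Suppose $G^{-1}\succeq B_k$ for all $k$, and $\langle\bar m,m\rangle\ge\|m\|^2$. For every unit $a\in\mathbb R^c$, the limits associated with $u=Ua$ satisfy*

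$$Q=T+G\operatorname{diag}(\sigma_i^2m_i)G,\qquad T_{ii}=s_i^2,\qquad(G^{-1}-B_k)t_k=0 .$$

*Proof.* By (5) and (9),

$$\sum_i\|C_i\|_F^2\le c\langle m,\bar m\rangle .\tag{13}$$

Hence $\sum_i\|C_i-m_iI\|_F^2\le c\|m\|^2-c\langle m,\bar m\rangle\le0$, so $C_i=m_iI$. It follows that $\pi(u)\to m$ and, by (5), $\langle u,Hu\rangle\to\|m\|^2$. Thus (9) is an equality, and each $t_k^\top(G^{-1}-B_k)t_k$ vanishes. Lemma A.5 gives $Q$. Comparing its diagonal with (7) gives $T_{ii}=s_i^2$. ∎

**Proof of Theorem 4.3.** For part 1, Lemmas A.6(a) and A.7 apply with $B=0$. They give $T=0$ and a matrix $Q\succ0$ that does not depend on $a$. For each $\alpha\ne0$, we get $U_\alpha^\top U_\alpha\to(\alpha^\top Q\alpha)I$ and $U_\alpha^\top v_k\to0$. Hence $r_k(U_\alpha)\to0$.

For parts 2 and 3, suppose $\Gamma(B_k)>1$ and $\max_ir_k(U_i)\to0$. Then $Y^k_\emptyset=0$, and Lemma A.6(c) gives $\|\bar m\|\ge\|m^{B_k}\|>\|m^\circ\|$. By (5) and (9) at $G^\circ$,

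$$c\|\bar m\|^2\le\sum_i\|C_i\|_F^2\le c\langle m^\circ,\bar m\rangle+\sum_{i,l}\beta_{il}\|Y^l_{\emptyset,i}\|^2 .$$

Therefore

$$0<c\,\|m^{B_k}\|\big(\|m^{B_k}\|-\|m^\circ\|\big)\le\sum_{i,l}\beta_{il}\|Y^l_{\emptyset,i}\|^2\le\kappa\sum_{i,l}\beta_{il}.$$

If all $r_l(U_i)\to0$, the middle sum is zero, a contradiction. This proves part 2. The outer inequality fails once

$$c>\frac{\kappa\sum_{i,l}\beta_{il}}{\|m^{B_k}\|(\|m^{B_k}\|-\|m^\circ\|)},$$

which proves part 3. ∎

**Proof of Theorem 4.4.** Test $F$ on the columns $\iota_{v_1}(y),\dots,\iota_{v_c}(y)$, with $y$ from Lemma A.4. This gives $\limsup\min F\le-\frac c4\|m\|^2$. For minimizers, (5) and (13) then imply $\langle\bar m,m\rangle\ge\|m\|^2$. (Inequality (13) uses only stationarity and $G^{-1}\succeq B_k$.) If $K>Nc$, Lemma A.6(b) gives the same bound for all stable states.

Apply Lemma A.7. If $s=0$, then $T=0$. Otherwise each $t_k$ is a multiple of $s$, and $T_{ii}=s_i^2$. In both cases $T=ss^\top$ for every unit $a$. With $V=[v_1,\dots,v_K]$, this gives

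$$U_\alpha^\top U_\alpha\to(\alpha^\top Q\alpha)I,\qquad U_\alpha^\top VV^\top U_\alpha\to(\alpha^\top s)^2I .$$

Since $r_k(U_\alpha)=v_k^\top U_\alpha(U_\alpha^\top U_\alpha)^{-1}U_\alpha^\top v_k$, equation (4) follows. If $c=K$, then $V^\top U_\alpha$ is square, so also $V^\top U_\alpha U_\alpha^\top V\to(\alpha^\top s)^2I$. This gives the limit of each $r_k$. ∎

### A.5 Proof of Theorem 4.5

Write $\tau=\frac1N\operatorname{tr}$. On a symmetric network, each function of Λ has constant diagonal. So for two such functions $A,A'$, every row sum of $A\circ A'$ equals $\tau(AA')$.

The function

$$\chi(\beta)=\sigma^2\tau\big((\beta I+\Lambda)^{-2}\big)=\frac{\sigma^2}{\beta^2N_{\rm eff}(\beta)}$$

decreases strictly from ∞ to 0. At $\omega=\beta\mathbf 1$, the gradient $m-Mm$ vanishes exactly when $\chi(\beta)=1$. This identifies $\beta_c$ and gives $G^\circ=G_0:=(\beta_cI+\Lambda)^{-1}$.

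Put $z(\beta)=b+\beta+\sigma^2\tau((\beta I+\Lambda)^{-1})$ and $z_0=z(\beta_c)$. For $\beta>\beta_c$, define

$$G_1=(\beta I+\Lambda)^{-1},\qquad\rho=1-\chi(\beta),\qquad\delta=z(\beta)-z_0 .$$

Let $x$ satisfy (11) with $G=G_1$ and $x_\emptyset=\sqrt\rho\,\mathbf 1$. Then

$$\pi(x)=\mathbf 1,\qquad\sum_{w\ne\emptyset}x_wx_w^\top=\sigma^2G_1^2,\qquad\langle x,\mathsf H_{\beta I}x\rangle=Nz(\beta).\tag{14}$$

**Lemma A.8 (Poincaré inequality).** *For $\beta>\beta_c$, we have $\delta>0$. With $o(y)=\sum_wx_w\circ y_w$, the form*

$$\mathcal Q_\beta(y)=z_0\|y\|^2-\langle y,\mathsf H_{\beta I}y\rangle+\delta\|o(y)\|^2$$

*is nonnegative and vanishes only on multiples of $x$. For $\beta\le\beta_c$, define $\mathcal Q_\beta$ without the last term. It is nonnegative and vanishes only at zero.*

*Proof.* If $\beta\le\beta_c$, nonnegativity follows from (10) at $G_0$. Equality forces (11). Since $\sigma^2G_0\circ G_0$ is doubly stochastic, all word lengths then carry the same squared norm. So $y=0$.

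Now let $\beta>\beta_c$, and put

$$\mu=\beta-\beta_c,\qquad J=\sigma^2\tau(G_0^2G_1),\qquad\theta=\sigma^2\tau(G_0G_1^2).$$

The identities $G_0-G_1=\mu G_0G_1$ and $\sigma^2\tau(G_0^2)=1$ give

$$1-\sigma^2\tau(G_0G_1)=\mu J,\qquad\delta=\mu^2J,\qquad\rho=\mu(J+\theta).$$

Hence $I-\sigma^2G_0\circ G_1=\mu JI+\mathcal L$, where $\mathcal L$ is the graph Laplacian with positive weights $\sigma^2(G_0)_{ij}(G_1)_{ij}$.

*Step 1: $\mathcal L\preceq\frac J2\Lambda$.* Fix $h\in\mathbb R^N$. Let $D$ be the matrix of $\operatorname{diag}h$ in an orthonormal eigenbasis of Λ, with eigenvalues $l_1,\dots,l_N$. For functions $f,g$, compute the inner product of the commutators $[\operatorname{diag}h,f(\Lambda)]$ and $[\operatorname{diag}h,g(\Lambda)]$ in both bases:

$$\sum_{i,j}f(\Lambda)_{ij}g(\Lambda)_{ij}(h_i-h_j)^2=\sum_{i,j}D_{ij}^2\big(f(l_i)-f(l_j)\big)\big(g(l_i)-g(l_j)\big).\tag{15}$$

Let $g_0(t)=1/(\beta_c+t)$, $g_1(t)=1/(\beta+t)$ and $\phi=g_0^2g_1/2$. For $0\le t<t'$, write $a=\beta_c+t$ and $e=\beta+t$, and define $a',e'$ likewise. Then

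$$a'^2e'-a^2e\ge(t'-t)(a+a')e'\ge2(t'-t)aa',$$

and so

$$\big(g_0(t)-g_0(t')\big)\big(g_1(t)-g_1(t')\big)=\frac{(t'-t)^2}{aa'ee'}\le\big(\phi(t)-\phi(t')\big)(t'-t).$$

Using (15) twice gives

$$h^\top\mathcal Lh\le\frac{\sigma^2}2\sum_{i,j}\phi(\Lambda)_{ij}(-\Lambda_{ij})(h_i-h_j)^2\le\frac J2\,h^\top\Lambda h .$$

The last step holds because $\sigma^2\phi(\Lambda)$ is positive definite with constant diagonal $J/2$, so its entries are at most $J/2$.

*Step 2: eliminating the nonempty words.* Put

$$y'_{iw}=y_{iw}-\sigma y_{w,i}G_0\mathbf e_i,\qquad E=\sum_{w\ne\emptyset}y_w'^\top G_0^{-1}y'_w,\qquad\zeta=\sum_{w\ne\emptyset}x_w\circ y'_w .$$

By (10), $\mathcal Q_\beta(y)=y_\emptyset^\top(\Lambda-\mu I)y_\emptyset+E+\delta\|o\|^2$. Substituting the recursions for $x$ and $y$ into $o$ gives

$$(\mu JI+\mathcal L)\,o-\zeta=\sqrt\rho\,y_\emptyset .\tag{16}$$

By Cauchy–Schwarz and (14),

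$$\langle h,\zeta\rangle^2\le E\,h^\top(\sigma^2G_0\circ G_1^2)h\le E\,\theta\|h\|^2,$$

because $\sigma^2G_0\circ G_1^2$ has nonnegative entries and row sums θ. Thus $E\ge\|\zeta\|^2/\theta$. Minimizing $\|\zeta\|^2/\theta+\delta\|o\|^2$ subject to (16) yields

$$E+\delta\|o\|^2\ge\mu(J+\theta)\,y_\emptyset^\top\Big[\theta I+J\big(I+\mathcal L/(\mu J)\big)^2\Big]^{-1}y_\emptyset .$$

For $t\ge0$,

$$\frac{J+\theta}{\theta+J(1+t)^2}\ge\frac1{(1+t)^2}\ge1-2t,$$

strictly if $t>0$. With Step 1, this gives

$$E+\delta\|o\|^2\ge y_\emptyset^\top(\mu I-2\mathcal L/J)y_\emptyset\ge y_\emptyset^\top(\mu I-\Lambda)y_\emptyset .$$

So $\mathcal Q_\beta\ge0$, and equality forces $y_\emptyset\in\ker\mathcal L=\mathbb R\mathbf 1$.

By (14), $\mathcal Q_\beta(x)=0$. Subtracting a multiple of $x$ from a null vector therefore leaves a null vector with $y_\emptyset=0$. That vector has $E=0$, so it is zero. ∎

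**Completion of the proof.** Order the features so that $\beta_k>\beta_c$ exactly for $k\le n$. For these features, write $x^k,\delta_k$ for the objects above, and put $z_k=z_0+\delta_k$. Let $\mathcal Z=\sum_{k\le n}z_k^2+(c-n)z_0^2$.

For an upper bound, take $n$ columns by applying $\iota_{v_k}$ to truncations of $\sqrt{z_k}\,x^k$. Take the other $c-n$ columns from Lemma A.4 with $B=0$, using distinct $v_k$ with $k>K$. This gives $\limsup\min F\le-N\mathcal Z/4$.

For a lower bound, let $u=Ua$ and $y^k=Y^ka$. We claim that

$$\lim\big(z_0\|u\|^2-\langle u,Hu\rangle\big)\ge\sum_{k\le K}\langle y^k,(z_0-\mathsf H_{\beta_kI})y^k\rangle .\tag{17}$$

Let $y^{k,L}$ be the truncation to words of length at most $L$, and write $u=\sum_k\iota_{v_k}(y^{k,L})+u'$. Then $\langle v_k,u'_i\rangle\to0$, so (9) at $G_0$ gives $\langle u',(z_0-H)u'\rangle\ge-o(1)$. By Lemma A.3, the cross terms converge to

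$$2\sum_k\langle y^k-y^{k,L},(z_0-\mathsf H_{\beta_kI})y^{k,L}\rangle .$$

This tends to zero as $L\to\infty$, proving (17).

For $k\le n$, put $o_i^k=\sum_wx^k_{w,i}(Y^k_{w,i})^\top\in\mathbb R^c$. Cauchy–Schwarz and Bessel's inequality give $\sum_ko_i^ko_i^{k\top}\preceq C_i$. We can thus write $o_i^k=C_i^{1/2}a_{ik}$ with $\sum_ka_{ik}a_{ik}^\top\preceq I$. Let $\tilde C_i=z_0I+\sum_{k\le n}\delta_ka_{ik}a_{ik}^\top$. Summing (17) over columns gives

$$\lim F(U)\ge\frac14\sum_i\Big(\|C_i-\tilde C_i\|_F^2-\|\tilde C_i\|_F^2\Big)+\frac12\sum_{k\le K}\mathcal Q_{\beta_k}(Y^k).$$

The matrix $[a_{i1},\dots,a_{in}]$ is a contraction, so

$$\|\tilde C_i\|_F^2\le cz_0^2+2z_0\sum_k\delta_k\|a_{ik}\|^2+\sum_k\delta_k^2\le\mathcal Z .$$

Equality forces $\|a_{ik}\|=1$, and then the $a_{ik}$ are orthonormal for each $i$.

For minimizers, the upper bound forces equality throughout. Thus $C_i=\tilde C_i$. By Lemma A.8, $Y^k=0$ for $n<k\le K$, and for $k\le n$ each column of $Y^k$ is a multiple of $x^k$. Hence $o_i^k=\sqrt{z_k}\,a_{ik}$ does not depend on $i$. Write $a_{ik}=a_k$, so that $Y^k=\sqrt{z_k}\,x^ka_k^\top$.

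For $k\le n$, the coefficients $\sqrt{z_k}\,x^k_{w,i}$ exhaust the limiting squared norm $z_k$ of $U_ia_k$. Inner products with $U_ia_k$ can therefore be computed from these coefficients. By (14),

$$U_\alpha^\top U_\alpha a_k\to z_k\big[\rho_k(\mathbf 1^\top\alpha)^2+\sigma^2\|(\beta_kI+\Lambda)^{-1}\alpha\|^2\big]a_k,\qquad U_\alpha^\top v_k\to\sqrt{z_k\rho_k}\,(\mathbf 1^\top\alpha)\,a_k .$$

If $a$ is a unit vector orthogonal to $a_1,\dots,a_n$, then $C_ia=z_0a$, and $u=Ua$ has $T=0$. By (5), inequality (9) at $G_0$ is an equality. Lemma A.5 gives $Q=\sigma^2z_0G_0^2\succ0$.

So $U_\alpha^\top U_\alpha$ has an invertible limit. We conclude that $r_k(U_\alpha)\to0$ for $k>n$, while for $k\le n$,

$$r_k(U_\alpha)\to\frac{\rho_k(\mathbf 1^\top\alpha)^2}{\rho_k(\mathbf 1^\top\alpha)^2+\sigma^2\|(\beta_kI+\Lambda)^{-1}\alpha\|^2}.$$

Taking $\alpha=\mathbf e_i$ and $\alpha=\mathbf 1/N$ proves the theorem. ∎

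### A.6 Proofs of the Comparisons

**Proof of Corollary 4.6.** Let $q=p(1-p)$. We have $\|\operatorname{diag}Z_i\|\to0$. In part 1, the MIM matrices therefore satisfy (2), up to a vanishing error, with parameters $(0,q\sigma,q\beta_k)$. The formulas of Theorem 4.5 do not involve $b$. They depend only on $P$, $\sigma/\beta_k$ and $\eta\beta_k$, which proves part 1.

In part 2, deleting the diagonal also deletes the features. Apply Theorem 4.3(1) with all $B_k=0$. ∎

**Proof of Theorem 4.7.** Write $G=G^\circ$ and $\beta=\beta_c(P)$. Let φ be the positive unit vector with $G\varphi=\varphi/\beta$. Let $\mathbb E$ denote the average over $i$ with weights proportional to $\varphi_i^4$.

By (7), the symmetric matrix $\sigma^2G\circ G$ has Perron eigenvalue one. Testing it on $\varphi\circ\varphi$ gives

$$\sigma^{-2}\ge\mathbb E\sum_j(G_{ij}\varphi_j/\varphi_i)^2\ge\mathbb E\,h(G_{ii}),\qquad h(g)=g^2+\frac{(1/\beta-g)^2}{N-1}.$$

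The second inequality is Cauchy–Schwarz, using $\sum_jG_{ij}\varphi_j/\varphi_i=1/\beta$.

Put $a_i=1-\varphi_i^2$ and

$$l_i=(G^{-1}-\beta I)_{ii}=\frac1\eta\sum_{j\ne i}P_{ij}\varphi_j/\varphi_i .$$

The spectral measure of $G^{-1}-\beta I$ at $\mathbf e_i$ has mass $1-a_i$ at zero and mean $l_i$. Jensen's inequality on the remaining mass gives

$$G_{ii}\ge\psi(a_i,l_i),\qquad\psi(a,l)=\frac{1-a}\beta+\frac{a^2}{\beta a+l}.$$

The function ψ is jointly convex and decreasing in each argument.

Cauchy–Schwarz gives $\sum_i\varphi_i^6/\sum_i\varphi_i^4\ge\sum_i\varphi_i^4\ge1/N$, so $\mathbb Ea_i\le1-1/N$. The bound $\varphi_i^3\varphi_j\le\frac34\varphi_i^4+\frac14\varphi_j^4$, with the symmetry of $P$ and $P_{ii}\ge1/N$, gives $\mathbb El_i\le(1-1/N)/\eta$. Hence

$$\mathbb EG_{ii}\ge g_*:=\frac1{N\beta}+\frac{1-1/N}{\beta+1/\eta}.$$

Since $h$ is convex, and increasing for $g\ge1/(N\beta)$,

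$$1\ge\sigma^2h(g_*)=\frac{\sigma^2}{N\beta^2}+\frac{(1-1/N)\sigma^2}{(\beta+1/\eta)^2}.$$

The right side is $\chi(\beta)$ for the complete network, so $\beta\ge\beta_c(P_{\rm FL})$. Its last term lies strictly between $0$ and $\eta^2\sigma^2$, which gives both bounds on $\beta_c(P_{\rm FL})$. ∎

**Proof of Corollary 4.8.** Since $\operatorname{tr}P^2=N/|A|$, at most $4N/|A|$ eigenvalues exceed $1/2$. Thus $\chi(\beta)\le4\sigma^2/(|A|\beta^2)+4\eta^2\sigma^2$, proving part 1.

On the torus, the eigenvalues are indexed by frequencies $\xi\in[-\pi,\pi]^\nu$, and $1-\lambda(\xi)\asymp|\xi|^2$. For $\beta>0$, Riemann sums give

$$\chi(\beta)\to\eta^2\sigma^2I_\nu(\eta\beta),\qquad I_\nu(t)=\int\frac{d\xi}{(2\pi)^\nu\,(t+1-\lambda(\xi))^2}.$$

As $t\downarrow0$, $I_\nu(t)\asymp t^{\nu/2-2}$ for $\nu\le3$, and $I_4(t)\asymp\log(1/t)$. By strict monotonicity, $\beta_c$ converges to the positive solution of $\eta^2\sigma^2I_\nu(\eta\beta)=1$. This gives the stated orders. A ring with any fixed number of nearest neighbors also has $1-\lambda(\xi)=O(\xi^2)$, so its integral diverges at zero too. This proves part 2.

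For $\nu\ge5$, the sum $\mathcal I=\frac1N\sum_{j\ge2}(1-\lambda_j)^{-2}$ is bounded uniformly in $N$. Part 3 follows from

$$\chi(\beta)\le\sigma^2/(N\beta^2)+\eta^2\sigma^2\mathcal I .\tag{18}$$

∎

**Proof of Corollary 4.9.** The critical strength is $1/G^\circ_{ii}=1/\tau(G_0)$. For FL,

$$\tau(G_0)\le\frac1{N\beta_c}+\eta\le\frac1{\sigma\sqrt N}+\eta .$$

On the ring, $\tau(G_0)\ge\beta_c\tau(G_0^2)=\beta_c/\sigma^2$. Apply Corollary 4.8 with $\nu=1$. ∎

**Proof of Corollary 5.1.** The first implication follows from (18) with $\tilde\eta$ in place of η, because $(1-\varepsilon/2)^{-1}\le1+\varepsilon$.

For the second, put $h_j=\tilde\eta\beta_c/(\tilde\eta\beta_c+1-\lambda_j)$. The threshold equation reads $N\beta_c^2/\sigma^2=1+\sum_{j\ge2}h_j^2$. So $\sum_{j\ge2}h_j^2\le\varepsilon$, and $h_j\le1/2$ for $j\ge2$. Therefore

$$\tilde\eta^2\sigma^2\mathcal I\le\tilde\eta^2\beta_c^2N\mathcal I=\sum_{j\ge2}\Big(\frac{h_j}{1-h_j}\Big)^2\le4\varepsilon .$$

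∎
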